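# Sample Average Approximation with the Best Dependent Data: Exact Rates and a Summability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2022) bound the out-of-sample cost of sample average approximation (SAA) through the Wasserstein error of the training data, under a weakened form of $\phi$-mixing. We determine how small this error can be for the *most favorable* process with $\phi(l)\le\psi(l)$, where $\psi$ is nonincreasing and the target distribution is uniform on $[0,1]$. Some such process beats the Monte Carlo rate $K^{-1/2}$ if and only if $\sum_l\psi(l)/\sqrt l=\infty$. When $l^\theta\psi(l)$ is nonincreasing for some $\theta>0$, we find the optimal error up to constant factors. It has order $K^{\theta-1}$ for $\psi(l)=l^{-\theta}$ with $0<\theta<1/2$, and order $1/(\sqrt K\log K\sqrt{\log\log K})$ for $\psi(l)=l^{-1/2}$. The lower bound holds for every process, stationary or not, and one stationary process attains it at all sample sizes. The same rates govern the worst-case out-of-sample gap and excess risk of SAA over convex losses that are Lipschitz in the sample, with unrestricted decision dimension.

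## Introduction

SAA replaces the stochastic program
$$J^*=\min_{x\in\mathbb X}\mathbb E^{\mathbb P}[\ell(x;\xi)]$$
by its counterpart under the empirical distribution $\widehat{\mathbb P}_K$ of $\xi_1,\dots,\xi_K$. Write $\widehat x_K$ and $\widehat J_K$ for the resulting solution and value. For dependent samples, Wang et al. (2022) control the quality of $\widehat x_K$ through the Wasserstein distance
$$W_K=\int_0^1\big|\widehat{\mathbb P}_K([0,t])-\mathbb P([0,t])\big|\,dt .$$
Their mixing coefficient, which also appears in Agarwal and Duchi (2013), compares only one future sample with $\mathbb P$. Their analysis raises two questions.

- Under summable mixing, the radius in their equation (3) has order $1/K$ if its constant stays bounded. This is impossible for independent samples. However, dependence can reduce error. Does *any* process satisfying their assumption improve on $K^{-1/2}$?
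- Low-discrepancy sequences nearly attain $1/K$, but they are predictable at every lag. How much predictability does each intermediate rate require?

Upper bounds for dependent empirical distributions, such as those of Dedecker and Merlevède (2007), hold for all processes in a class and do not identify its best member. Maxwell and Woodroofe (2000) and Peligrad and Utev (2005) prove central limit theorems for stationary sequences under a condition that, for bounded functions, follows from $\sum_l\phi(l)/\sqrt l<\infty$. Their theorems allow the limiting variance to vanish. Owen (1997) shows that scrambled nets have variance $o(1/K)$ for every square-integrable function, with no mixing constraint.

The closest constructions modify an independent sample. Dwivedi et al. (2019) balance the halves of dyadic intervals by rejecting a small fraction of points. With rejection probability $K^{-\theta}$, their result gives error $K^{\theta-1}$ up to logarithms at a fixed horizon $K$. We borrow their idea of dyadic balancing. Smirnov and Vershynin (2025) show that moving $m$ points can give discrepancy of order $1/m$, and prove a matching lower bound from fluctuations in short intervals. Bilyk and Steinerberger (2025) study deletions. These results do not settle our questions, because a mixing process need not be a small modification of an independent sample. For instance, at $\psi(l)=l^{-1/2}$, moving a fraction $\psi(K)$ of the points gains only a constant factor in discrepancy, whereas our sampler reduces $W_K$ by an unbounded factor.

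For $\mathbb P$ uniform on $[0,1]$, we prove the following.

- **A lower bound for every process.** An explicit functional $\Lambda_K$ of the mixing profile limits the gain over Monte Carlo. It is bounded under summable mixing, so the first question has a negative answer.
- **A matching stationary sampler.** The gain $\Lambda_K$ is attained whenever $l^\theta\psi(l)$ is nonincreasing for some $\theta>0$.
- **An exact threshold.** For every nonincreasing profile, divergence of $\sum_l\psi(l)/\sqrt l$ is necessary and sufficient for beating Monte Carlo.

Proofs are in the appendices.

## SAA with Designed Dependent Data

Throughout, $\mathbb P$ is uniform on $[0,1]$. A dyadic interval $I$ has *level* $j$ if its length is $2^{-j}$. The Haar function $h_I$ equals $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. The *imbalance* $H_I$ of a collection of points is the sum of $h_I$ over them.

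### Multiscale Rebalancing

Our sampler repeatedly merges adjacent time blocks. At each merge it moves a few points of the later block to offset the largest imbalances of the earlier block.

> **Algorithm 1: Multiscale rebalancing**
>
> **Input:** amounts $a_{i,j}\ge0$ and group sizes $G_{i,j}\in\{1,2,4,\dots,2^j\}$, for $i,j\ge0$. The numbers $\pi_{i,j}=2^{j-i}a_{i,j}$ must have total sum at most $1$.
>
> Draw independent uniform points $\xi^0_t$, $t\in\mathbb Z$. Each time $t$ is a block of length one. For $i=0,1,\dots$, form layer $\xi^{i+1}$ from layer $\xi^i$ as follows.
>
> 1. Use one fair coin to choose between the two ways of pairing adjacent blocks of length $2^i$. Treat each pair $(B',B'')$ separately, with $B'$ the earlier block.
> 2. Compute the imbalances $H_I$ of $B'$. Split level $j$ into groups of $G_{i,j}$ intervals, each group tiling a dyadic interval. If $k$ intervals of a group maximize $|H_I|$, give each of them $c_I=\operatorname{sgn}(H_I)\min\{|H_I|,a_{i,j}/k\}$. Give the others $c_I=0$.
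> 3. Independently give each time label $j$ with probability $\pi_{i,j}$, or no label with the remaining probability. Suppose $t\in B''$ has label $j$ and $\xi^i_t$ lies in the level-$j$ interval $I$. With probability $|c_I|/a_{i,j}$, replace it by a fresh uniform point in the half of $I$ that contains fewer points of $B'$.
> 4. Merge $B'$ and $B''$.
>
> **Output:** $\xi_t=\lim_i\xi^i_t$.

Each time receives finitely many labels almost surely, so the limit exists. The random pairing makes the output strictly stationary.

## Statistical Guarantees

### Preliminaries

**Definition 1.** Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$, with $\mathcal F_0$ trivial, and put
$$\phi(l)=\sup_{k\ge0}\ \sup_{E\in\mathcal F_k,\ \Pr(E)>0}2\,d_{\rm TV}\big(\mathrm{Law}(\xi_{k+l}\mid E),\mathbb P\big).$$
A *profile* is a nonincreasing function $\psi:\mathbb N\to[0,2]$. A *$\psi$-sampler* is a process in $[0,1]$ with $\phi\le\psi$.

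Wang et al. take the supremum over $k\ge1$. A process satisfying their version satisfies ours after its first sample is dropped.

**Definition 2.** Put $w_i=2^{i/2}\psi(2^i)$ for $i\ge0$, and
$$M_K=1+\sum_{2^i\le K}w_i,\qquad \Lambda_K=1+\sum_{2^i\le K}w_i\sqrt{\log\frac{eM_K}{\max\{1,w_i\}}}.$$

We have $M_K\le\Lambda_K\le M_K^{3/2}$. By Cauchy condensation, both are bounded exactly when $\sum_l\psi(l)/\sqrt l<\infty$.

### Assumption and Main Results

**Theorem 1 (Lower bound for every sampler).** There is an absolute constant $c>0$ such that, for every profile $\psi$, every $\psi$-sampler and every $K\ge1$,
$$\Pr\Big\{W_K\ge\frac{c}{\sqrt K\,\Lambda_K}\Big\}\ge\frac12 .$$

In particular, no process with summable coefficients admits a $1-\beta$ confidence radius $o(K^{-1/2})$ for $W_K$, for any $\beta<1/2$.

**Assumption 1.** For some $\theta\in(0,1/2)$, the function $l^\theta\psi(l)$ is nonincreasing.

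**Theorem 2 (Matching sampler).** Under Assumption 1, there is a strictly stationary $\psi$-sampler with uniform marginals such that
$$\mathbb EW_K\le\frac{C_\theta}{\sqrt K\,\Lambda_K}\qquad\text{for all }K\ge1 .$$

Evaluating $\Lambda_K$ gives the following table. Independent sampling attains the last row.

| Profile $\psi(l)$ | Order of the smallest possible $\mathbb EW_K$ |
|---|---|
| $l^{-\theta}$, $0<\theta<1/2$ | $K^{\theta-1}$ |
| $l^{-1/2}$ | $K^{-1/2}\big/\big(\log K\sqrt{\log\log K}\big)$ |
| $l^{-1/2}/\log(el)$ | $K^{-1/2}\big/\big(\log\log K\sqrt{\log\log\log K}\big)$ |
| $\sum_l\psi(l)/\sqrt l<\infty$ | $K^{-1/2}$ |

In the second row, the factor $\log K$ comes from small gains accumulated over all time scales. The factor $\sqrt{\log\log K}$ comes from spending the total variation budget only on unusually large imbalances.

The next result does not need Assumption 1.

**Theorem 3 (Threshold).** For any profile $\psi$, the following are equivalent.

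1. $\sum_l\psi(l)/\sqrt l=\infty$.
2. Some $\psi$-sampler has $\mathbb EW_K=o(K^{-1/2})$.
3. Some $\psi$-sampler has $\mathbb E\big(\int f\,d\widehat{\mathbb P}_K-\int f\,d\mathbb P\big)^2=o(1/K)$ for every square-integrable $f$.

When they hold, one strictly stationary sampler with uniform marginals satisfies both 2 and 3.

## Application

### Lipschitz Convex Losses

Let $\mathcal L$ consist of the problems in which $\mathbb X\subset\mathbb R^d$ is compact and convex, $d$ is arbitrary, and $\ell$ is continuous, convex in $x$ and $1$-Lipschitz in $\xi$. The *out-of-sample gap* is $\mathbb E^{\mathbb P}[\ell(\widehat x_K;\xi)]-\widehat J_K$. The *excess risk* is $\mathbb E^{\mathbb P}[\ell(\widehat x_K;\xi)]-J^*$.

**Corollary 1.** For every profile $\psi$ and every $K$, there is a problem in $\mathcal L$ with $|\ell|\le1$ on which every $\psi$-sampler has gap and excess risk at least $c/(\sqrt K\Lambda_K)$ with probability at least $1/2$. Under Assumption 1, the sampler of Theorem 2 has expected absolute gap and expected excess risk at most $2C_\theta/(\sqrt K\Lambda_K)$ on every problem in $\mathcal L$.

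### Strongly Convex Losses

Call a problem *regular* if $\mathbb X\subset\mathbb R^d$ is closed and convex, all $\ell(\cdot;\xi)$ are closed and strongly convex with a common modulus, and the minimizer $x^*$ has a square-integrable subgradient $q(\xi)\in\partial\ell(x^*;\xi)$ with $\langle\mathbb E^{\mathbb P}q,x-x^*\rangle\ge0$ on $\mathbb X$.

**Corollary 2.** A single $\psi$-sampler can achieve $\mathbb E\|\widehat x_K-x^*\|^2=o(1/K)$ on every regular problem if and only if $\sum_l\psi(l)/\sqrt l=\infty$.

## Conclusion

Summable mixing rules out any improvement in the order of the Wasserstein error, even for a process designed to reduce it. Improvement becomes possible exactly when $\sum_l\psi(l)/\sqrt l$ diverges, and under Assumption 1 its size is $\Lambda_K$. These results concern uniform samples on an interval and the coefficient of Definition 1. The lower bound therefore also covers classical $\phi$-mixing with uniform marginals, but we do not claim that Algorithm 1 mixes in that stronger sense.

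## Appendix A: The Lower Bound

Divide $[0,1]$ into $N$ equal cells, and let $b_j$ be the symmetric tent of height one on cell $j$. It is $2N$-Lipschitz, with $\int b_j=1/(2N)$ and $\int b_j^2=1/(3N)$. Put
$$\bar b=\Big(b_j-\frac1{2N}\Big)_{j\le N},\qquad Z_k=\sum_{s\le k}\bar b(\xi_s).$$

**Proposition 1.** There are absolute constants $C_0,c>0$ with the following property. If $N$ is a power of two and $C_0\Lambda_K^2\le N\le K/C_0$, then every $\psi$-sampler satisfies
$$\Pr\{\|Z_K\|_1\ge c\sqrt{KN}\}\ge1/2 .$$

**Proof.** We pair $Z$ with a bounded test vector, in the spirit of Roth's method in discrepancy theory. Our test vector is a martingale that pauses whenever it moves too fast.

Write $M=M_K$, $\Theta=N/\Lambda_K^2\ge C_0$ and $T=\lfloor K/N\rfloor$. The tents have disjoint interiors, so
$$\big\|\mathbb E[\bar b(\xi_{k+l})\mid\mathcal F_k]\big\|_1\le\psi(l).\tag{1}$$
For $n\le K$ we also have
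$$\Phi(n):=\sum_{l\le n}\psi(l)\le\sum_{2^i\le n}2^{i/2}w_i\le\sqrt n\,M .$$

*Step 1: the test martingale.* Split the first $TN$ samples into $T$ blocks of length $N$, and set $\mathcal G_t=\mathcal F_{tN}$. Let $Y_{t,j}$ be the sum of $b_j$ over block $t$. Put $\bar Y_{t,j}=Y_{t,j}-\frac12$ and $u_{t,j}=\min\{1,Y_{t,j}\}$. With $\gamma=1/360$, let $\tau$ be the first $t\le T$ at which $\|Z_{tN}\|_1\ge\gamma N\sqrt T$, or $\infty$ if there is none.

For $2^rN\le K$, put $\omega_r=w_{r+\log_2N}$. When $\omega_r\ge1$, put $z_r=\sqrt{\log(8M/\omega_r)}$. Define $m_t=0$ for $t\le0$ and
$$m_{t,j}=m_{t-1,j}+\chi_{t,j}\big(u_{t,j}-\mathbb E[u_{t,j}\mid\mathcal G_{t-1}]\big).$$
Here $\chi_{t,j}=1$, except that $\chi_{t,j}=0$ in each of three $\mathcal G_{t-1}$-measurable cases:

- $t>\tau$;
- $|m_{t-1,j}|\ge2\sqrt T$;
- $|m_{t-1,j}-m_{s,j}|\ge z_r2^{r/2}$ for some $r$ with $\omega_r\ge1$, where $s=2^r\lfloor(t-1)/2^r\rfloor$.

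Each increment has conditional range of length at most one. By the Azuma–Hoeffding inequality, the last two cases have total probability at most $2e^{-8}+\sum_r2e^{-2z_r^2}\le1/16$. Hence
$$\mathbb E\chi_{t,j}\ge\Pr(\tau=\infty)-1/16 .$$
The second case also ensures $\|m_T\|_\infty\le3\sqrt T$.

*Step 2: the current block.* Condition on $\mathcal G_{t-1}$. Then $\mathbb EY_{t,j}=\frac12+e_j$, where $\sum_j|e_j|\le\Phi(N)$ by (1). Since $\mathbb Eu_{t,j}\le\min\{1,\mathbb EY_{t,j}\}$,
$$\mathbb Eu_{t,j}\,\mathbb EY_{t,j}\le\tfrac14+2|e_j| .$$
Moreover, $u_{t,j}Y_{t,j}$ is at least the sum of $b_j^2$ over the block. Applying Definition 1 to $\sum_j\chi_{t,j}b_j^2$ gives
$$\sum_j\chi_{t,j}\mathbb E[u_{t,j}Y_{t,j}]\ge\tfrac13\sum_j\chi_{t,j}-\Phi(N).$$
Subtracting and removing the conditioning,
$$\mathbb E\langle m_t-m_{t-1},\bar Y_t\rangle\ge\frac N{12}\Big(\Pr(\tau=\infty)-\frac1{16}\Big)-3\Phi(N).\tag{2}$$

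*Step 3: earlier blocks.* Decompose
$$m_{t-1}=(m_{t-1}-m_{t-2})+\sum_{r\ge0}D_r,\qquad D_r=m_{t-1-2^r}-m_{t-1-2^{r+1}} .$$
The first term has expected inner product with $\bar Y_t$ at least $-\Phi(N)$. If $D_r$ is not identically zero, then $2^rN\le K$, and (1) gives
$$|\mathbb E\langle D_r,\bar Y_t\rangle|\le N\psi(2^rN)\,\mathbb E\|D_r\|_\infty=\sqrt N\,\omega_r2^{-r/2}\,\mathbb E\|D_r\|_\infty .$$

If $\omega_r\ge1$, the pausing rule bounds each coordinate's displacement from the start of an aligned interval of length $2^r$ by $z_r2^{r/2}+1$. Thus $\|D_r\|_\infty\le3(z_r+1)2^{r/2}$.

If $\omega_r<1$, the sub-Gaussian maximal inequality gives $\mathbb E\|D_r\|_\infty\le2^{r/2}\sqrt{\log2N}$. Since $N\le\Theta M^3$, we have $\log2N\le C\log\Theta\,\log(eM)$.

Summing over $r$ and using Definition 2,
$$\mathbb E\langle m_{t-1},\bar Y_t\rangle\ge-C\sqrt N\,\Lambda_K\sqrt{\log\Theta}=-CN\sqrt{(\log\Theta)/\Theta}.\tag{3}$$

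*Step 4: the threshold is reached.* The martingale property gives $\mathbb E\langle m_T,Z_{TN}\rangle=\sum_t\mathbb E\langle m_t,\bar Y_t\rangle$, which (2) and (3) bound from below.

For an upper bound, note that $m_T=m_{\tau\wedge T}$ and $\|Z_{(\tau\wedge T)N}\|_1\le\gamma N\sqrt T+2N$. Applying (1) after the stopping time,
$$\mathbb E\langle m_T,Z_{TN}\rangle\le3\sqrt T\big(\gamma N\sqrt T+2N+\Phi(K)\big).$$
Comparing the two bounds yields
$$\Pr(\tau=\infty)\le\tfrac1{16}+36\gamma+CT^{-1/2}+C\sqrt{(\log\Theta)/\Theta}\le\tfrac14$$
when $C_0$ is large.

*Step 5: the error persists.* We use a dyadic induction, as in Peligrad and Utev (2005). Fix $|f|\le1$. Let $\alpha(n)$ be the supremum, over $k\ge0$ and $n'\le n$, of the essential supremum of the conditional $L^2$ norm of $\sum_{l\le n'}(f(\xi_{k+l})-\int f)$ given $\mathcal F_k$.

Split a sum after $n$ terms and center its second part conditionally on the first. Orthogonality gives $\alpha(2n)\le\sqrt2\,\alpha(n)+\Phi(n)$. Since $\alpha(1)\le2$ and $\sum_{2^i\le K}2^{-i/2}\Phi(2^i)\le4M$, we obtain $\alpha(K)\le C\sqrt KM$.

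On $\{\tau\le T\}$, let $y$ be the sign vector of $Z_{\tau N}$, and apply this estimate to $f=\sum_jy_jb_j$. By Chebyshev's inequality, the event $|\langle y,Z_K-Z_{\tau N}\rangle|>\gamma N\sqrt T/2$ has conditional probability at most $CM^2/N\le1/4$. Therefore $\|Z_K\|_1\ge\gamma N\sqrt T/2$ with probability at least $1/2$. ∎

**Proof of Theorem 1.** Every function $\sum_j\pm b_j/(2N)$ is $1$-Lipschitz, so $W_K\ge\|Z_K\|_1/(2NK)$. It suffices to find $N$, depending only on $\psi$ and $K$, with
$$\Pr\Big\{\frac{\|Z_K\|_1}{2NK}\ge\frac c{\sqrt K\Lambda_K}\Big\}\ge\frac12 .\tag{4}$$
Take the least power of two $N\ge C_0\Lambda_K^2$. If $N\le K/C_0$, Proposition 1 gives (4).

Otherwise $K\le2C_0^2\Lambda_K^2$, and we take $N=2K$ instead. At least $K$ tents vanish at all the samples, so $\|Z_K\|_1/(2NK)\ge1/(16K)$. This again gives (4). ∎

## Appendix B: Analysis of the Sampler

**Proposition 2.** Let $1<\rho<\sqrt2$ and $\delta>0$. Let $\lambda_0=1$ and $\lambda_i\le\lambda_{i+1}\le\rho\lambda_i$, and put
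$$g_i=\frac{\lambda_{i+1}}{\lambda_i}-1,\qquad g_i^*=\max\Big\{\frac1{\lambda_i},\ \max_{h\le i}2^{h-i}g_h\Big\},\qquad L_i=\log\frac e{g_i^*}\ge1 .$$
There are $\kappa=\kappa(\rho)>1$, $C=C(\rho,\delta)$ and inputs to Algorithm 1 for which the output has uniform marginals and
$$\phi(l)\le\delta\sum_{i:\,2^{i+1}>l}2^{-i/2}\,\frac{\lambda_{i+1}-\lambda_i}{\sqrt{L_i}}.\tag{5}$$
Moreover, for $2^i\le K<2^{i+1}$ and $f=\int f+\sum_If_Ih_I$ in $L^2$,
$$\operatorname{Var}\sum_{k\le K}f(\xi_k)\le CK\sum_If_I^2|I|\min\{1,(|I|\lambda_i^2)^{-\kappa}\}.\tag{6}$$

In this appendix, $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

### Parameters

Choose $\kappa>1$ with $\eta:=2\rho^{-2\kappa}-1>0$. Then choose, in order:

- an even $p\ge4$ with $3^{1/p}\le(1+\eta)^{1/4}$;
- a large $B\ge2^{p/2+1}$, depending on $p$;
- $c_0=1/(128B^2)$ and $A=\max\{2B^2/\sqrt\eta,\ 4/c_0\}$;
- a large $D\ge2$;
- a large $R$.

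Constants $C$ do not depend on $R$ until the last sentence of the proof. Define
$$\sigma_{i,j}=2^{(i-j)/2}\min\{1,(R2^{j/2}/\lambda_i)^\kappa\},\qquad \varepsilon_i=2-2(\lambda_i/\lambda_{i+1})^{2\kappa}.$$
The number $\sigma_{i,j}$ is our target for a level-$j$ imbalance in a block of length $2^i$. We have $\sigma_{j,j}=1$, $\varepsilon_i\le\min\{4\kappa g_i,1-\eta\}$, and
$$(1+\eta)\sigma_{i,j}^2\le(2-\varepsilon_i)\sigma_{i,j}^2\le\sigma_{i+1,j}^2\le2\sigma_{i,j}^2 .\tag{7}$$

Call $(i,j)$ *active* if $\lambda_{i+1}>R2^{j/2}$. In that case $\sigma_{i+1,j}\ge R\,2^{(i+1)/2}\lambda_{i+1}^{-\kappa}$, so
$$\sigma_{i,j}\ge R(1+\eta)^{i/2}/\sqrt2 .\tag{8}$$
In particular, active pairs have $i\ge j$.

Let $n_i$ be the largest $n\in\{2,4,8,\dots\}$ with $2^{Dn}g_i^*\le1$, or $1$ if there is none. Then $L_i\le3Dn_i$. Set
$$(n_{i,j},G_{i,j})=\begin{cases}(n_i,2^{n_i})&\text{if }2\le n_i\le j,\\(1,1)&\text{otherwise,}\end{cases}
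\qquad a_{i,j}=\frac{A\varepsilon_i\sigma_{i,j}G_{i,j}}{\sqrt{n_{i,j}}}\,\mathbf 1\{(i,j)\text{ active}\}.$$
We have $G_{i,j}^2g_i\le1$, and $2^{j/2}\sigma_{i,j}$ is nondecreasing in $j$. Therefore
$$a_{i,j}\le4\kappa A\sqrt{g_i}\,\sigma_{i,j},\qquad\bar\pi_{i,j}:=\sum_{j'\le j}\pi_{i,j'}\le C2^{j-i}\sigma_{i,j}.\tag{9}$$
Summing over active pairs gives $\sum_{i,j}\pi_{i,j}\le(C/R)\sum_i2^{-i/2}\lambda_{i+1}\le1$ for large $R$. The inputs are therefore admissible.

Until the final variance calculation, we condition on the pairings. Layer $i$ on a block of length $2^i$ depends only on randomness attached to that block. These blocks are thus independent and identically distributed. The output at time $t$ depends only on randomness at times at most $t$.

### Symmetry and Counts

Swapping the two halves of a dyadic interval preserves uniform measure, the groups and the rules of the algorithm. It therefore preserves the law of every layer and of the output. This has three consequences:

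- Every point is uniform.
- The vector of imbalances at one level is invariant in law under arbitrary sign changes.
- Imbalances of distinct intervals are orthogonal, as one sees by swapping the halves of an interval of the finer level.

Suppose time $t$ receives $\nu$ labels in total. At a label $j$, the point either stays, or has its binary digits after position $j+1$ refreshed while digit $j+1$ is kept or flipped. Draw the fresh digits in advance. All values of the point then lie among $3^\nu$ *candidates*, each uniform given the labels. Candidates at different times are independent, and $\mathbb E3^\nu\le e^2$. For $I$ of level $j$, this gives
$$\Pr\{\text{some candidate lies in }I\}\le e^22^{-j}.\tag{10}$$
Using (7) and (9), it also gives
$$\Pr\{\text{some candidate lies in }I\text{, and a label}\le j\text{ occurs at a step}\ge h\}\le3e^22^{-j}\sum_{i\ge h}\bar\pi_{i,j}\le C2^{-h}\sigma_{h,j}.\tag{11}$$

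### One Merge

Let $H_{i,j}$ denote a level-$j$ imbalance of layer $i$ on a block of length $2^i$.

**Lemma 1.** Let $i\ge j$, and suppose $\|H_{i,j'}\|_p\le B\sigma_{i,j'}$ for all $j'\le j$. For $I$ of level $j$, the imbalance after a merge is
$$H_I^{\rm new}=(H_I'-c_I)+H_I''+E_I,\qquad\|E_I\|_p\le C\sqrt{\sigma_{i,j}},\tag{12}$$
where $H'_I$ and $H''_I$ are the imbalances of the two blocks before the merge.

**Proof.** Let $N_I$ count the points of $B''$ in $I$ before the merge. Let $I_{j'}$ be the ancestor of $I$ at level $j'$. Then $N_I-2^{i-j}=\sum_{j'<j}\pm2^{j'-j}H''_{I_{j'}}$, so
$$\|N_I-2^{i-j}\|_p\le3B\,2^{(i-j)/2}.$$
The corresponding bound holds for each ancestor.

Condition on both blocks. Moves at levels above $j$ leave $h_I$ unchanged. A fresh point from a level below $j$ contributes zero to $h_I$ in mean. The mean change in the imbalance is therefore
$$-c_I2^{j-i}N_I-\vartheta H_I''$$
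for some $0\le\vartheta\le\bar\pi_{i,j}$. By (9), this differs from $-c_I$ by at most $C\bar\pi_{i,j}2^{(i-j)/2}\le C$ in $L^p$.

The changes at different times are conditionally independent and bounded by $2$. Their total conditional variance is at most
$$V=4\Big(\bar\pi_{i,j}N_I+\sum_{j'<j}\pi_{i,j'}2^{j'+1-j}N_{I_{j'}}\Big),$$
and $\|V\|_p\le C\bar\pi_{i,j}2^{i-j}\le C\sigma_{i,j}$. Rosenthal's inequality bounds the conditional $L^p$ norm of their centered sum by $C(\sqrt V+1)$. Since $\sigma_{i,j}\ge1$, (12) follows. ∎

### The Targets Are Met

**Lemma 2.** Put $u_i=2-(1+\eta)^{-i/4}\in[1,2]$. For all $i\ge j$,
$$\|H_{i,j}\|_2\le u_i\sigma_{i,j},\qquad\|H_{i,j}\|_p\le B\sigma_{i,j}.$$

**Proof.** Suppose first that level $j$ is inactive at all steps before $i$. Then so are all finer levels. The digits in position $j+1$ are thus independent fair bits, independent of the preceding digits. Hence $H_{i,j}$ is a sum of fair signs, one for each point of the interval. Its variance is $2^{i-j}=\sigma_{i,j}^2$. Khintchine's inequality and (10) give the $L^p$ bound if $B$ is large in terms of $p$.

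We now induct on $i$. A level stays active once it becomes active, so it remains to pass from $i$ to $i+1$ for an active pair $(i,j)$. Drop these indices from $H,\sigma,\varepsilon,a,n,G$, and put $s=u_i\sigma$. We claim that
$$\mathbb E(H_I-c_I)^2+\mathbb EH_I^2\le(2-\varepsilon)s^2 .\tag{13}$$
Because $|H_I-c_I|\le|H_I|$, this is immediate when $\mathbb EH_I^2\le s^2/2$. Assume otherwise. It suffices to prove $\mathbb E(H_I-c_I)^2\le(1-\varepsilon)s^2$.

*Case $G=1$.* By convexity,
$$|H_I-c_I|=(|H_I|-\varepsilon A\sigma)_+\le(1-\varepsilon)|H_I|+\varepsilon(|H_I|-A\sigma)_+ .$$
The last positive part has $L^2$ norm at most $\|H_I\|_4^2/(A\sigma)\le s\sqrt\eta/2$. Since $\varepsilon\le1-\eta$,
$$\|H_I-c_I\|_2\le s\big(1-\varepsilon+\varepsilon\sqrt\eta/2\big)\le s\sqrt{1-\varepsilon}.$$

*Case $G=2^n$ with $n=2^r\ge2$.* Let $Y$ be the maximum of $|H_I|$ over a group. We first show that
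$$\mathbb EY\ge c_0\sqrt n\,\sigma .\tag{14}$$

The definition of $n_i$ gives $G^D\le\lambda_i\le2^{i/2}$, and $g_h\le nG^{-D}$ for $i-r\le h\le i$. For large $D$, (8) then gives $\sigma\ge RG^4/\sqrt2$, and hence $i-r\ge j$. By (7) and (9), large $D$ also ensures
$$\sigma_{i-r,j}\le\frac{2\sigma}{\sqrt n},\qquad na_{h,j}\le\frac{c_0\sigma}{2G}\quad(i-r\le h\le i).\tag{15}$$

Apply (12) to the $n-1$ merges of the preceding $r$ steps. This gives
$$H_I=\sum_{b=1}^nH_I^{(b)}+F_I,$$
where the $H^{(b)}$ are independent imbalance vectors of layer $i-r$. For large $R$,
$$\|F_I\|_2\le\frac{c_0\sigma}{2G}+Cn\sqrt\sigma\le\frac{c_0\sigma}G .$$
Since $\|H_I\|_2\ge\sigma/\sqrt2$, it follows that $\|H^{(1)}_I\|_2\ge\sigma/(2\sqrt n)$. The induction hypothesis and (15) give $\|H^{(1)}_I\|_4\le2B\sigma/\sqrt n$. By Hölder's inequality,
$$\mathbb E|H_I^{(1)}|\ge\frac{\|H_I^{(1)}\|_2^3}{\|H_I^{(1)}\|_4^2}\ge\frac{4c_0\sigma}{\sqrt n}.$$

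Given their absolute values, the $H_I^{(b)}$ have independent fair signs; assign auxiliary signs to zeros. Each interval has all $n$ signs positive with probability $1/G$. With probability at least $1/2$, the group contains such an interval. A randomly chosen one is uniform over the group and independent of the absolute values. Consequently,
$$\mathbb E\max_I\Big|\sum_bH_I^{(b)}\Big|\ge\frac n2\,\mathbb E|H_I^{(1)}|\ge2c_0\sqrt n\,\sigma .$$
Also $\mathbb E\max_I|F_I|\le G\|F_I\|_2\le c_0\sigma$. This proves (14).

The corrections reduce the sum of squares over the group by at least $2aY-a^2$, including when there are ties. By (14) and (15), $a\le\mathbb EY$. By symmetry, the expected reduction for each interval is therefore at least
$$a\,\mathbb EY/G\ge Ac_0\varepsilon\sigma^2\ge\varepsilon s^2 .$$
This completes the proof of (13).

*Closing the induction.* The first two terms in (12) are independent and symmetric. By (7), (8) and (13), for large $R$,
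$$\|H^{\rm new}_I\|_2\le(u_i+C\sigma^{-1/2})\sigma_{i+1,j}\le u_{i+1}\sigma_{i+1,j}.$$
Next expand the $p$-th power of the sum of those two terms. Odd moments vanish, and log-convexity of moments gives
$$\mathbb E(H'_I-c_I+H''_I)^p\le2\,\mathbb EH_I^p+2^p\,\mathbb EH_I^2\,\mathbb EH_I^{p-2}\le3(B\sigma)^p .$$
Thus $\|H_I^{\rm new}\|_p\le(1+\eta)^{1/4}B\sigma+C\sqrt\sigma\le B\sigma_{i+1,j}$, again for large $R$. ∎

### Proof of Proposition 2

*Mixing.* Consider a uniform point independent of the earlier block at step $i$. Whatever that block contains, the probability of moving the point is at most
$$2^{-i}\sum_I|c_I|\le2^{-i}\sum_j\frac{2^ja_{i,j}}{G_{i,j}}\le Cg_i2^{-i/2}\sum_{j:\,(i,j)\text{ active}}\frac{2^{j/2}}{\sqrt{n_{i,j}}}.$$
Levels with $n_{i,j}=n_i$ contribute at most $C\lambda_{i+1}/(R\sqrt{n_i})$ to the last sum. Other active levels exist only if $n_i\ge2$ and $\lambda_{i+1}>R$. They contribute at most
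$$C2^{n_i/2}\le C2^{n_i}/\sqrt{n_i}\le C\sqrt{\lambda_{i+1}/n_i}\le C\lambda_{i+1}/\sqrt{Rn_i}.$$
The moving probability is therefore at most
$$\delta_i:=CR^{-1/2}2^{-i/2}(\lambda_{i+1}-\lambda_i)/\sqrt{L_i}.$$

Let $t=k+l$ and $2^h\le l<2^{h+1}$. The block of length $2^h$ containing $t$ starts after $k$. The point $\xi^h_t$ is uniform, and it is independent of all randomness to the left of this block and of the randomness used in steps $i\ge h$.

If $\xi_t\ne\xi^h_t$, then the first later move is applied to $\xi_t^h$ itself, using an earlier block that lies entirely to the left. Thus $\Pr(\xi_t\ne\xi_t^h\mid\mathcal F_k)\le\sum_{i\ge h}\delta_i$. It follows that $\phi(l)\le2\sum_{i\ge h}\delta_i$, which gives (5) for large $R$.

*Variance.* Let $2^i\le K<2^{i+1}$, let $I$ have level $j$, and put $S_I=\sum_{k\le K}h_I(\xi_k)$. If $j>i$, then (10) gives $\mathbb ES_I^2\le CK2^{-j}\le C\sigma_{i,j}^2$.

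If $j\le i$, split $\{1,\dots,K\}$ into blocks of the algorithm, with at most two of each length. Blocks shorter than $2^j$ cover fewer than $2^{j+1}$ times. By (10), together they contribute at most $C$ in $L^2$.

On a block of length $2^h\ge2^j$, the imbalance of layer $h$ has $L^2$ norm at most $2\sigma_{h,j}$ by Lemma 2. By (11), later steps change it by at most twice a binomial variable of mean at most $C\sigma_{h,j}$. The block thus contributes at most $C\sigma_{h,j}$. The geometric growth in (7) now gives $\|S_I\|_2\le C\sigma_{i,j}$.

These bounds are uniform in the pairings, and the $S_I$ are centered and orthogonal. Expanding $f$ in the Haar basis and absorbing $R^{2\kappa}$ into $C$ proves (6). ∎

## Appendix C: Remaining Proofs

The indicator of $[0,t]$ has at most one nonzero Haar coefficient per level, of size at most $1/2$. Since $\kappa>1$, (6) bounds its variance by $CK/\lambda_i^2$. Integrating over $t$, the sampler of Proposition 2 satisfies
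$$\mathbb EW_K\le\frac C{\sqrt K\,\lambda_i}\qquad(2^i\le K<2^{i+1}).\tag{16}$$

**Proof of Theorem 2.** Let $\rho_0=2^{1/2-\theta}$ and $v_i=w_{i+1}$, so that $v_0\le3$ and $v_{i+1}\le\rho_0v_i$. Put
$$\mu_i=\frac3{\rho_0-1}+\sum_{h<i}v_h,\qquad v_i^*=\max\Big\{1,\max_{h\le i}2^{h-i}v_h\Big\},\qquad t_i=\sqrt{\log\frac{e\mu_i}{v_i^*}} .$$
Then $\mu_{i+1}\le\rho_0\mu_i$, $t_i\ge1$ and $v_it_i\le\sqrt{v_i\mu_i}\le\mu_i$.

Choose $\zeta>0$ with $\rho:=\rho_0+\zeta<\sqrt2$, and define
$$\lambda_i=\frac1{\mu_0}\Big(\mu_i+\zeta\sum_{h<i}v_ht_h\Big).$$
This sequence is admissible in Proposition 2, and $g_i\le2\sqrt{v_i/\mu_i}$. Since $\mu_i\le2^{i-h}\mu_h$ for $h\le i$, we get $g_i^*\le C\sqrt{v_i^*/\mu_i}$. Together with $L_i\ge1$, this gives $L_i\ge ct_i^2$. By (5) and Assumption 1,
$$\phi(l)\le C\delta\sum_{2^{i+1}>l}\psi(2^{i+1})\le\psi(l)$$
for small $\delta=\delta(\theta)$.

By (16), it remains to show that $\Lambda_K\le C\lambda_i$ when $2^i\le K<2^{i+1}$. We have $M_K\le\mu_i$, so the constant term and the $w_0$ term of $\Lambda_K$ are $O(\mu_i)$. For $h<i$,
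$$\sqrt{\log\frac{e\mu_i}{\max\{1,v_h\}}}\le t_h+\sqrt{\frac{\mu_i}{\mu_h}}+\sqrt{\log\frac{v_h^*}{\max\{1,v_h\}}}.$$
Multiply by $v_h$ and sum over $h<i$. The first terms sum to $O(\lambda_i)$. The second terms sum to $O(\mu_i)$, because $v_h/\sqrt{\mu_h}\le3(\sqrt{\mu_{h+1}}-\sqrt{\mu_h})$. The third term vanishes if $v_h^*=1$. Otherwise it contributes at most $v_h^*\le\sum_{h'\le h}2^{h'-h}v_{h'}$, and these bounds sum to at most $2\mu_i$. Finally, $\mu_i\le\mu_0\lambda_i$. ∎

**Proof of Theorem 3.** Suppose the series converges. Then $\Lambda_K$ is bounded, and Theorem 1 rules out statement 2. Proposition 1 applies with one fixed $N$ for all large $K$, and gives $\sum_j\mathbb EZ_{K,j}^2\ge cK$. So statement 3 fails for at least one of the $N$ tents.

Suppose the series diverges. Replacing $\psi(l)$ by $\min\{\psi(l),l^{-1/2}\}$, we may assume that $w_i\le1$ while $\sum_iw_i=\infty$. Put
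$$v_i=2^{i/2}\big(\psi(2^{i+1})-\psi(2^{i+2})\big)=\frac{w_{i+1}}{\sqrt2}-\frac{w_{i+2}}2\in[0,1].$$
Then $\sum_iv_i=\infty$. Apply Proposition 2 with $\lambda_i=1+\frac14\sum_{h<i}v_h$, $\rho=5/4$ and $\delta=1$. Since $L_i\ge1$, the bound (5) telescopes to give $\phi\le\psi$. Since $\lambda_i\to\infty$, (16) gives statement 2, and (6) with dominated convergence gives statement 3. ∎

**Proof of Corollary 1.** On $\mathcal L$, the empirical and population objectives differ by at most $W_K$ everywhere. The absolute gap is thus at most $W_K$ and the excess risk is at most $2W_K$, which proves the upper bounds.

For the lower bound, take $N$ and $\epsilon=c/(\sqrt K\Lambda_K)$ from (4), with $c\le1$. On $\mathbb X=[-1,1]^N$, let
$$\ell(x;\xi)=\frac{\langle x,\bar b(\xi)\rangle}{2N}+\frac\epsilon2\|x\|_\infty .$$
The population objective is $\epsilon\|x\|_\infty/2$. On the event in (4), every empirical minimizer has $\|\widehat x_K\|_\infty=1$ and $\langle\widehat x_K,Z_K\rangle=-\|Z_K\|_1$. Its gap is at least $\epsilon$ and its excess risk is $\epsilon/2$. ∎

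**Proof of Corollary 2.** Let $\alpha$ be the modulus of strong convexity. Comparing the empirical objective at $\widehat x_K$ and $x^*$ gives
$$\|\widehat x_K-x^*\|\le\frac2\alpha\Big\|\int q\,d\widehat{\mathbb P}_K-\int q\,d\mathbb P\Big\| .$$
If the series diverges, apply statement 3 of Theorem 3 to each coordinate of $q$.

If it converges, take $\ell(x;\xi)=\frac12\|x-\bar b(\xi)\|^2$ on $\mathbb R^N$, with the fixed $N$ from the proof of Theorem 3. Then $\widehat x_K-x^*=Z_K/K$, so $\mathbb E\|\widehat x_K-x^*\|^2\ge c/K$ for every $\psi$-sampler and all large $K$. ∎
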